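\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Stochastic Maximization of the True AUC with Adversarial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming algorithms for maximizing the area under the ROC curve (AUC) minimize a convex surrogate, whose minimizer among linear scorers need not maximize the AUC. We show that the AUC itself can be maximized. Suppose that the features have an unknown smooth density, and that the best linear scorer is better than chance and within a small constant of the Bayes-optimal AUC. The labels may otherwise be adversarial. We give a one-pass algorithm whose AUC converges to the exact maximum over linear scorers at the minimax rate $O(d/T)$. It takes $O(d)$ time per example and stores $O(d+\sqrt{T/d})$ numbers. Under the same assumptions, maximizing classification accuracy has superpolynomial statistical query complexity. For Gaussian features we locate the exact boundary of tractability. With balanced classes, an $\eps$-optimal linear scorer can be found in time polynomial in $d/\eps$ if the optimal AUC is promised to exceed a constant above $1-(2\Phi(\sqrt{\ln2})-1)^2\approx0.646$. For any smaller constant, statistical query algorithms need complexity $d^{\Omega(\log(1/\eps))}$. We determine this threshold for every class proportion.
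\end{abstract}

\section{Introduction}

The AUC of a scoring function is the probability that it ranks a random positive example above a random negative one. It is a standard criterion when the classes are imbalanced. Let $(x,y)$ and $(x',y')$ be independent draws from a distribution on $\R^d\times\{0,1\}$, where $d\ge2$. Write $p=\Pr(y=1)\in(0,1)$ and $\eta(x)=\Pr(y=1\mid x)$. For $h:\R^d\to\R$,
\[
\AUC(h)=\tfrac12+\tfrac12\,\E\big[\sign(h(x)-h(x'))\mid y=1,\ y'=0\big].
\]
We write $\AUC(w)$ when $h(x)=w^\top x$. The goal of linear AUC maximization is to approach
\begin{equation}\label{eq:goal}
\AUC^*=\max_{\|w\|=1}\AUC(w),
\end{equation}
preferably in one pass over $T$ examples and at a cost per example that is linear in $d$.

Problem \eqref{eq:goal} is NP-hard in general, so the usual first step is to replace the sign by a convex loss. \citet{LY19} use the square loss and obtain a stochastic proximal algorithm with $O(d)$ cost per example and rate $\widetilde O(1/T)$. That rate concerns the surrogate. The square loss is consistent with the AUC when it is minimized over all measurable functions \citep{GZ15}, but this does not imply that its linear minimizer solves \eqref{eq:goal}. We ask whether the same cost and the same rate are possible for \eqref{eq:goal} itself, without assuming that the labels follow a model.

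Experience with classification suggests that they are not. When the labels are adversarial, reaching the error of the best halfspace plus $\eps$ is intractable even for Gaussian features. We show that the AUC behaves differently.

\subsection{Related Work}

Three lines of work are relevant.

The first designs stochastic algorithms for surrogates. For the square loss, \citet{Gao13} keep covariance matrices, while \citet{YWL16}, \citet{Liu18} and \citet{LY19} need only $O(d)$ memory. \citet{Yang21} treat general convex pairwise losses, and \citet{Liu20} treat neural scorers under a Polyak--{\L}ojasiewicz condition. Gradient ascent on a sigmoid approximation of the AUC goes back at least to \citet{HR04}, without a guarantee of global optimality.

The second is statistical. The maximizer of the empirical AUC is the maximum rank correlation estimator of \citet{Han87}. \citet{Sherman93} used the smoothness of its population objective to prove asymptotic normality in a correctly specified model, assuming that the Hessian is negative definite. \citet{Fan20} study growing dimension, and \citet{CLV08} give general risk bounds. These results concern an exact empirical maximizer, which is computed by methods such as mixed integer programming \citep{ST21}.

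The third concerns efficient learning with adversarial labels. For halfspaces under regular feature distributions, polynomial time suffices to come within a constant factor of the optimal error \citep{ABL17,DKTZ20}. Under the uniform distribution on the sphere, any fixed factor above one is possible \citep{Dan15}. Additive error $\eps$ is hard under Gaussian features, both for statistical query algorithms \citep{DKPZ21} and under lattice assumptions \citep{DKR23}. Monotone single-index models with Lipschitz links can be learned when they are correctly specified \citep{KS09}. For adversarial labels, recent algorithms approximate the best square loss within a constant factor \citep{WZDD25} or compete on convex matching losses \citep{HTY24}. We know of no earlier polynomial-time algorithm that attains $\AUC^*-\eps$ when a constant fraction of the labels is adversarial.

\subsection{Main Contributions}

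Our starting point is that, up to normalization, the AUC is the covariance between the label and the \emph{rank} of the score. The rank depends smoothly on $w$, and this smoothness comes from the features alone. We show that changing a fraction $\delta$ of the labels therefore changes the Hessian of the AUC by only $O(\sqrt\delta)$, in every dimension. An adversary with a small budget can move the maximizer but cannot destroy the concavity around it. This leads to the following results; see also Table~\ref{tab:comp}.

\begin{itemize}
\item We give a one-pass algorithm with $\E[\AUC^*-\AUC(\hat w)]=O(d/T)$. It requires the approximation error of linear scorers to be below a constant, but that error does not appear in the bound. The feature distribution is unknown and nonparametric, and the rate is minimax optimal.
\item For Gaussian features and arbitrary labels, we identify a sharp threshold $A_c(p)$ for $\AUC^*$. Above it, \eqref{eq:goal} can be solved in polynomial time. Below it, the statistical query complexity is superpolynomial. We have $A_c(1/2)\approx0.646$, and $A_c(p)\to1$ as $p\to0$.
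\item We show that maximizing accuracy is hard on instances where our algorithm maximizes the AUC in linear time.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & objective & storage & rate\\\hline
\citet{Gao13} & square surrogate & $O(d^2)$ & $O(1/\sqrt T)$\\
\citet{YWL16} & square surrogate & $O(d)$ & $\widetilde O(1/\sqrt T)$\\
\citet{Liu18,LY19} & square surrogate & $O(d)$ & $\widetilde O(1/T)$\\
\citet{Yang21} & convex surrogate & $O(d)$ & $O(1/\sqrt T)$\\
This paper & AUC & $O(d+\sqrt{T/d})$ & $O(d/T)$\\\hline
\end{tabular}
\caption{Stochastic algorithms for AUC maximization. The assumptions differ between rows. The earlier rates hide a dependence on $\|x\|^2$, which is of order $d$ in our setting.}
\label{tab:comp}
\end{table}

\noindent\textbf{Organization of the paper.} Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} lists open questions.

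\section{Proposed Algorithm}\label{sec:alg}

Throughout, $x$ has a density, $F_w$ is the distribution function of $w^\top x$, and $\|\cdot\|$ is the Euclidean norm. We maximize $V(w)=p(1-p)(\AUC(w)-\frac12)$, which is invariant under positive scaling of $w$. The following identities are standard.

\begin{proposition}\label{prop:rank}
For $w\ne0$,
\begin{gather}
V(w)=\tfrac14\E\big[(y-y')\sign(w^\top(x-x'))\big]=\E\big[\eta(x)\big(F_w(w^\top x)-\tfrac12\big)\big],\label{eq:rank}\\
p(1-p)\big(\AUC(\eta)-\AUC(w)\big)=\E\big[(\eta(x)-\eta(x'))_+\,\I_{[w^\top x<w^\top x']}\big].\label{eq:regret}
\end{gather}
\end{proposition}
\begin{proof}
Put $S=\sign(h(x)-h(x'))$. Exchanging the two examples changes the sign of $S$, so
\[
p(1-p)\big(\AUC(h)-\tfrac12\big)=\tfrac12\E[y(1-y')S]=\tfrac12\E[yS]=\tfrac14\E[(y-y')S].
\]
For linear $h$ we have $\E[S\mid x,y]=2F_w(w^\top x)-1$, which gives \eqref{eq:rank}. For $h=\eta$ the right side is $\frac14\E|\eta(x)-\eta(x')|$. Subtracting gives \eqref{eq:regret}.
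\end{proof}

Formal differentiation of \eqref{eq:rank} gives $\E[(y-y')\,x\,\delta_{\rm Dirac}(w^\top x-w^\top x')]$. Here the second example enters only through its label and its scalar score. (Passing on scores in place of examples is also the device of \citealp{Guo23}.) A histogram of scores therefore lets us use all pairs between two batches without storing either batch.

\medskip\noindent\textbf{Gradient estimator.} Let $v$ be a unit vector, let $v^\top w=1$, and let $n\ge d$. Let $h=2^{-m}$ be the largest power of two not exceeding $\sqrt{d/n}$. Cut $[-1,1]$ into bins of length $h$. For $0\le j<m$, cut $\{2^j<|s|\le2^{j+1}\}$ into bins of length $4^jh$. There are at most $6/h$ bins, they cover $[-1/h,1/h]$, and
\begin{equation}\label{eq:bins}
h\le|I|\le h(1+s^2)\qquad\text{for every bin $I$ and every } s\in I.
\end{equation}
Put $k(s,s')=1/|I|$ if $s$ and $s'$ lie in the same bin $I$, and $k(s,s')=0$ otherwise. Read $n$ fresh examples $(x_j',y_j')$, then $n$ more examples $(x_i,y_i)$, and set
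\begin{equation}\label{eq:est}
\hat g_n(w;v)=(\mathrm{Id}-vv^\top)\,\frac1{n^2}\sum_{i,j=1}^n(y_i-y_j')\,k(w^\top x_i,w^\top x_j')\,x_i.
\end{equation}
From the first batch we keep only the number $N_I$ of examples and the number $N_I^+$ of positive examples in each bin. An example of the second batch with score in $I$ then contributes $(y_iN_I-N_I^+)x_i/|I|$ to the sum. This takes $O(d)$ arithmetic operations per example and $O(d+\sqrt{n/d})$ stored numbers.

\medskip\noindent\textbf{Algorithm.} The constants $M,\alpha_0,\alpha_1,\delta_0,\nu$ are fixed in Section~\ref{sec:proofs}. Let $n=\lfloor T/(4M+4)\rfloor$. If $n<d$, return the first coordinate vector $e_1$. Otherwise do the following.
\begin{enumerate}
\item Estimate $V(e_1)$ from $n$ disjoint pairs by the first formula in \eqref{eq:rank}. Set $v=e_1$ if the estimate is nonnegative, and $v=-e_1$ otherwise.
\item Repeat $M$ times: replace $v$ by $v+\alpha_0\hat g_n(v;v)$ and normalize it.
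\item Freeze $v$. Put $w_0=v$ and $\mathcal K=\{w:v^\top w=1,\ \|w-v\|\le\delta_0/2\}$. For $j=1,2,\dots$, set
\[
w_j=\mathrm{Proj}_{\mathcal K}\big(w_{j-1}+\alpha_1\hat g_{n_j}(w_{j-1};v)\big),\qquad n_j=\lceil d(1-\nu/4)^{-j}\rceil.
\]
When too few examples remain for the next step, return the current iterate as $\hat w$.
\end{enumerate}

\section{Main Results}\label{sec:main}

Let $w^*$ be a maximizer in \eqref{eq:goal}. Let $\Err=\AUC(\eta)-\AUC^*\ge0$ be the approximation error of linear scorers.

\subsection{Fast Convergence Rates}

Fix $K\ge1$ and $\gamma\in(0,1/8]$. The first assumption concerns only the features.

\begin{assumption}[Smooth features]\label{ass:x}
The density $\rho$ of $x$ has a weak gradient $\nabla\rho=\rho\,\zeta$. For every unit vector $v$,
\[
\E|v^\top x|^8\le K^8,\qquad \E(v^\top\zeta(x))^2\le K^2,
\]
and the density of $v^\top x$ is at least $1/K$ at every $t$ with $\gamma\le F_v(t)\le1-\gamma$.
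\end{assumption}

For example, let $x_0$ be any random vector whose unit projections have bounded eighth moments, and add independent $N(0,\sigma^2\mathrm{Id})$ noise. The result satisfies Assumption~\ref{ass:x} with $K$ independent of $d$. Indeed, the Fisher information in each direction is at most $\sigma^{-2}$, and the smoothed one-dimensional densities are bounded below on bounded intervals. Isotropic log-concave distributions with bounded directional Fisher information also qualify.

\begin{assumption}[Better than chance]\label{ass:y}
$V(w^*)\ge\gamma$. In particular, $p(1-p)\ge2\gamma$.
\end{assumption}

\begin{theorem}\label{thm:main}
There are constants $c_0,C_0>0$, with $1/c_0$ and $C_0$ at most polynomial in $K/\gamma$, for which the following holds. Suppose that Assumptions~\ref{ass:x} and~\ref{ass:y} hold and that $\Err\le c_0$. Then the algorithm of Section~\ref{sec:alg}, with parameters depending only on $K$ and $\gamma$, satisfies
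\[
\E\big[\AUC^*-\AUC(\hat w)\big]\le\frac{C_0\,d}{T}.
\]
Thus accuracy $\eps$ takes one pass over $O(d/\eps)$ examples, with $O(d)$ operations per example and $O(d+\eps^{-1/2})$ stored numbers.
\end{theorem}

The constant $c_0$ does not depend on $d$ or $T$. To interpret it, start from any model in which $\eta$ is a nondecreasing function of a linear score, such as a halfspace or a logistic model. Let an adversary change $\eta$ arbitrarily by $\delta$ in $L^1$. If Assumption~\ref{ass:y} holds afterwards, then \eqref{eq:regret} gives $\Err\le\delta/\gamma$. So for $\delta\le c_0\gamma$ the algorithm converges to the exact optimum of the \emph{corrupted} problem.

The rate cannot be improved, even without corruption.

\begin{proposition}\label{prop:lower}
Let $x\sim N(0,\mathrm{Id})$ and $\eta(x)=1/(1+\exp(-x^\top w^*))$ with $\|w^*\|=1$. The hypotheses of Theorem~\ref{thm:main} hold with absolute $K,\gamma$ and with $\Err=0$. For $T\ge d$, every estimator $\hat w$ based on $T$ examples satisfies $\sup_{w^*}\E[\AUC^*-\AUC(\hat w)]\ge cd/T$, where $c>0$ is absolute.
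\end{proposition}

\subsection{A Sharp Computational Threshold}

Some condition on the labels is necessary. For Gaussian features we can give the best possible condition in terms of $\AUC^*$. Let $s\sim N(0,1)$, with density $\varphi$ and distribution function $\Phi$. For $f:\R\to[0,1]$ with $\E f(s)=p$, put
\[
A(f)=\frac12+\frac{\E[f(s)(\Phi(s)-\frac12)]}{p(1-p)},\qquad Q(f)=\E[f(s)\,s\varphi(s)].
\]
If $f(s)=\Pr(y=1\mid w^\top x=s)$ for a unit vector $w$, then $A(f)=\AUC(w)$. The quantity $Q(f)$ measures the curvature of the AUC at $w$ in directions that carry no information about the label. Define
\begin{equation}\label{eq:Ac}
A_c(p)=\max\{A(f):\ \E f(s)=p,\ Q(f)\le0\}.
\end{equation}
Lemma~\ref{lem:lp} shows that $\frac12<A_c(p)<1$, that $A_c(p)\to1$ as $p\to0$, and that
\begin{equation}\label{eq:half}
A_c(1/2)=1-\big(2\Phi(\sqrt{\ln2})-1\big)^2\approx0.646.
\end{equation}

A statistical query (SQ) algorithm with tolerance $\tau$ accesses the distribution only by asking for expectations $\E\psi(x,y)$ with $|\psi|\le1$. Each answer may be wrong by up to $\tau$ \citep{Kearns98}.

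\begin{theorem}\label{thm:threshold}
Fix $p\in(0,1)$ and $A_0\in(\frac12,1)$. Suppose that $x\sim N(0,\mathrm{Id})$ and that the labels are arbitrary subject to $\Pr(y=1)=p$ and $\AUC^*\ge A_0$. Consider the task of finding, with probability at least $2/3$, a unit vector $w$ with $\AUC(w)\ge\AUC^*-\eps$.
\begin{enumerate}
\item[(a)] If $A_0>A_c(p)$, the task can be solved in time $(d/\eps)^{O(1)}$, where the exponent depends on $p$ and $A_0$. The algorithm can use either examples or statistical queries of inverse polynomial tolerance.
\item[(b)] If $A_0<A_c(p)$, there is $c>0$ such that, for $d\ge1/c$ and $\exp(-d^{1/4})\le\eps\le c$, every SQ algorithm with tolerance $d^{-c\log(1/\eps)}$ needs at least $\exp(c\sqrt d)$ queries.
\end{enumerate}
\end{theorem}

Part (a) makes no assumption on $\Err$. For classification, the construction behind part (b) works at every noise level. It gives the following version of the known hardness results, on instances covered by Theorem~\ref{thm:main}.

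\begin{theorem}\label{thm:acc}
Fix $\delta_1>0$. Suppose that $x\sim N(0,\mathrm{Id})$, that $p=\frac12$, and that $\Pr(y\ne\I_{[x_1>0]})\le\delta_1$. The lower bound of Theorem~\ref{thm:threshold}(b), with $c$ depending on $\delta_1$, holds for maximizing the accuracy $\Pr(y=\I_{[w^\top x>0]})$ over unit vectors $w$ to within $\eps$.
\end{theorem}

These instances have $\AUC^*\ge1-2\delta_1$. For small $\delta_1$, Theorem~\ref{thm:main} therefore maximizes their AUC from $O(d/\eps)$ examples.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:obj} computes two derivatives of the objective for arbitrary labels. Section~\ref{sec:land} uses them to describe the landscape, and Section~\ref{sec:grad} analyzes the estimator \eqref{eq:est}. Section~\ref{sec:rates} proves the convergence rates, and Section~\ref{sec:thr} treats the threshold. Up to the end of the proof of Theorem~\ref{thm:main}, $C$ denotes a constant that may change from line to line. In that part, all positive constants and their reciprocals are at most polynomial in $K/\gamma$.

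\subsection{Properties of the Objective Function}\label{sec:obj}

Fix orthonormal vectors $v,u$ and a vector $w$ with $v^\top w=1$. Put $s=w^\top x$, $r=u^\top x$ and $\zeta_v=v^\top\zeta(x)$. Let $q$ be the density of $(s,r)$. For a function $g$, put $m[g](t)=\int g(r)q(t,r)\,dr$. We write $m_j=m[r^j]$, so that $m_0$ is the density of $s$.

\begin{lemma}\label{lem:slice}
The density $q$ has the weak derivative $\partial_sq=q\,\E[\zeta_v\mid s,r]$. Choose the version of $q$ that is absolutely continuous in $s$. If $\E g(r)^2<\infty$, then $m[g]$ is absolutely continuous, vanishes at $\pm\infty$, and satisfies
\begin{equation}\label{eq:slice}
m[g](t)=\E\big[g(r)\zeta_v\I_{[s\le t]}\big],\qquad |m[g](t)|\le K\big(\E g(r)^2\big)^{1/2}.
\end{equation}
In particular, $\E[\zeta_v\mid r]=0$, and every unit projection of $x$ has a continuous density bounded by $K$.
\end{lemma}
\begin{proof}
For a test function $\psi$, the derivative of $\psi(w^\top x,u^\top x)$ in the direction $v$ is $\partial_s\psi$. Since $\rho$ and $\nabla\rho$ are integrable, integration by parts gives $\E\,\partial_s\psi=-\E[\psi\zeta_v]$. This is the first claim. Integrating $g\,\partial_sq$ over $\{s\le t\}$ and applying Cauchy--Schwarz gives \eqref{eq:slice}. The function $m[g]$ is integrable and has limits at $\pm\infty$, so both limits are zero. The limit at $+\infty$ is $\E[g(r)\zeta_v]$. For the last claim take $w=v$ and $g=1$.
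\end{proof}

For $a:\R^d\to[-1,1]$, put $V_a(w)=\E[a(x)(F_w(w^\top x)-\frac12)]$, so that $V=V_\eta$. With $\bar a(s,r)=\E[a\mid s,r]$, define
\begin{align*}
D_a(w,u)&=\E\big[a(x)\,(r\,m_0(s)-m_1(s))\big],\\
H_a(w,u)&=\iiint\bar a(s,r)\,q(s,r)\,\partial_sq(s,r')\,(r-r')^2\,dr\,dr'\,ds.
\end{align*}
All three quantities are linear in $a$. The next lemma is the main tool. It requires no regularity of $a$.

\begin{lemma}\label{lem:deriv}
\begin{enumerate}
\item[(a)] There is a constant $L\ge1$ such that $|D_a(w,u)|$ and $|H_a(w,u)|$ are at most $L(\E|a|)^{1/2}$.
\item[(b)] For $\theta\ge0$,
\[
V_a(w+\theta u)=V_a(w)+\theta D_a(w,u)+\int_0^\theta(\theta-\tau)H_a(w+\tau u,u)\,d\tau.
\]
\item[(c)] If $a=\I_{[s>t]}$, then $H_a(w,u)\le-m_0(t)^6/(128K^6)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The functions $m_0$ and $m_1$ are bounded by \eqref{eq:slice}, so the bound on $D_a$ follows from Cauchy--Schwarz. For $H_a$, use $(r-r')^2\le(1+r^2)(1+r'^2)$ and apply Cauchy--Schwarz in $r$ and in $r'$:
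\[
|H_a|\le\sup_t m[(1+r^2)^2](t)\int\Big(\int|\bar a|\,q\,dr\Big)^{1/2}\Big(\int\frac{(\partial_sq)^2}{q}\,dr\Big)^{1/2}ds.
\]
The supremum is at most $C$, by \eqref{eq:slice} and the bound on eighth moments. The integral is at most $K(\E|a|)^{1/2}$. The same argument shows that the integral defining $H_a$ converges absolutely.

(b) Integrating \eqref{eq:slice} with $g=1$ gives $F_w(t)=\E[(t-s)_+\zeta_v]$. This also applies to $w+\theta u$. Hence, with $X=s-s'$ and $Y=r-r'$,
\[
V_a(w+\theta u)+\tfrac12\E a=\E\big[a(x)\,\zeta_v(x')\,(X+\theta Y)_+\big].
\]
Almost surely, with $\tau=-X/Y$,
\[
(X+\theta Y)_+=X_++\theta Y\I_{[X>0]}+|Y|(\theta-\tau)\I_{[0<\tau<\theta]}.
\]
The first term gives $V_a(w)+\frac12\E a$. The second gives $\theta D_a(w,u)$, by \eqref{eq:slice}. Write the third as an integral against $\bar a(s,r)q(s,r)\partial_sq(s',r')$, and substitute $s=\tilde s-\tau r$ and $s'=\tilde s-\tau r'$. Then $ds\,ds'=|Y|\,d\tilde s\,d\tau$, and $q(\tilde s-\tau r,r)$ is the density of $((w+\tau u)^\top x,u^\top x)$. This gives the stated remainder.

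(c) Expanding the square,
\[
H_a=\int_t^\infty(m_2m_0'-2m_1m_1'+m_0m_2')=-(m_0m_2-m_1^2)(t).
\]
If $m_0(t)=0$, this is zero. Otherwise it is $-m_0(t)^2$ times the variance of the probability density $q(t,\cdot)/m_0(t)$. Let $J$ be the interval of length $m_0(t)^2/(4K^3)$ centered at the mean of that density. By Lemma~\ref{lem:slice}, $m[\I_J](t)\le K(K|J|)^{1/2}=m_0(t)/2$. So the variance is at least $|J|^2/8$.
\end{proof}

Parts (a) and (b), together with scale invariance, show that $V$ is differentiable away from the origin. Moreover $\nabla V(w)\perp w$ and $u^\top\nabla V(w)=D_\eta(w,u)$. For unit $w$ we may take $v=w$, which gives $\|\nabla V(w)\|\le L$.

\subsection{The Landscape}\label{sec:land}

For $\lambda\in(0,1)$, put $\pi_\lambda=\Pr(\eta(x)\le\lambda)$. Define the monotone rearrangement of $\eta$ along $w$ by
\[
a_w(x)=\int_0^1\I_{[F_w(w^\top x)>\pi_\lambda]}\,d\lambda.
\]
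Call $\lambda$ \emph{central} if $\gamma\le\pi_\lambda\le1-\gamma$. Write $Z=x^\top w^*$.

\begin{lemma}\label{lem:mono}
The central levels have Lebesgue measure at least $4\gamma$. For every $w\ne0$,
\[
\E|\eta-a_w|\le\sqrt{\Err}+6K^2\|w-w^*\|^{2/3}.
\]
\end{lemma}
\begin{proof}
Let $S_\lambda=\{\eta>\lambda\}$ and $S_\lambda^*=\{F_{w^*}(Z)>\pi_\lambda\}$. These sets have the same probability. Since $F_{w^*}(Z)$ is uniform on $[0,1]$,
\[
\gamma\le V(w^*)=\int_0^1\E\big[\I_{S_\lambda}(F_{w^*}(Z)-\tfrac12)\big]d\lambda\le\int_0^1\frac{\pi_\lambda(1-\pi_\lambda)}2\,d\lambda.
\]
The last integrand is at most $1/8$ at central levels and at most $\gamma/2$ elsewhere. This proves the first claim.

The sets $S_\lambda\setminus S_\lambda^*$ and $S_\lambda^*\setminus S_\lambda$ have the same probability $e_\lambda$. If $x$ is in the first and $x'$ is in the second, then $\eta(x)>\lambda\ge\eta(x')$ and $Z<Z'$. By \eqref{eq:regret}, $\int e_\lambda^2\,d\lambda\le p(1-p)\Err\le\Err/4$. Hence $\E|\eta-a_{w^*}|\le2\int e_\lambda\,d\lambda\le\sqrt\Err$.

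Finally, let $\delta=\|w-w^*\|$ and write $S_\lambda^*=\{Z>t\}$. The events $\{Z>t\}$ and $\{w^\top x>t\}$ differ with probability at most
\[
\Pr(|Z-t|\le\delta^{2/3})+\Pr(|(w-w^*)^\top x|>\delta^{2/3})\le3K^2\delta^{2/3}.
\]
Moving the threshold of the second event until its probability is $1-\pi_\lambda$ at most doubles this bound. Integrating over $\lambda$ gives $\E|a_w-a_{w^*}|\le6K^2\delta^{2/3}$.
\end{proof}

\begin{lemma}[Concavity near the maximizer]\label{lem:local}
There are constants $\mu>0$ and $\delta_0\in(0,\frac12]$ with the following property. If $\Err$ is below a small enough constant, then $H_\eta(w,u)\le-\mu$ for all $v,u,w$ as in Section~\ref{sec:obj} with $\|w-w^*\|\le\delta_0$.
\end{lemma}
\begin{proof}
Since $\|w\|\le2$, the density of $w^\top x$ at its $\pi_\lambda$-quantile is at least $1/(2K)$ for central $\lambda$. Apply Lemma~\ref{lem:deriv}(c) to each level of $a_w$. Every level contributes a nonpositive amount, so
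\[
H_{a_w}(w,u)\le-\frac{4\gamma}{128K^6(2K)^6}=:-2\mu.
\]
By Lemmas~\ref{lem:deriv}(a) and~\ref{lem:mono}, $|H_{\eta-a_w}(w,u)|\le L(\sqrt\Err+6K^2\delta_0^{2/3})^{1/2}$. This is at most $\mu$ when $\Err$ and $\delta_0$ are small.
\end{proof}

Away from $\pm w^*$, the gradient points towards $w^*$. Its sign comes from monotonicity, as in the analysis of the Isotron \citep{KS09}. To bound its size we use the average derivative identity of \citet{Stoker86}.

\begin{lemma}[Progress far from the maximizer]\label{lem:global}
For each constant $\theta_0\in(0,1)$ there is a constant $c_1\in(0,1]$ with the following property. Suppose that $\Err$ is below a small enough constant, depending on $\theta_0$. If the angle $\vartheta$ between a unit vector $w$ and $w^*$ has $\sin\vartheta\ge\theta_0$, then $\nabla V(w)^\top w^*\ge c_1$.
\end{lemma}
\begin{proof}
Write $w^*=w\cos\vartheta+u\sin\vartheta$, and take $v=w$. The function $a=a_{w^*}$ is a nondecreasing function of $Z$, so it is nondecreasing in $r$ for fixed $s$. Thus
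\[
D_a(w,u)=\E[m_0(s)\Gamma(s)],\qquad\Gamma(s)=\Cov(a,r\mid s)\ge0.
\]

We first show that $a$ is far from every function of $s$. Split $u$ into its components along and orthogonal to $w^*$. By Lemma~\ref{lem:slice}, $\E[\I_{[Z>t]}\zeta_u]$ is $-\sin\vartheta$ times the density of $Z$ at $t$. Integrating over the levels of $a$ gives $|\E[a\zeta_u]|\ge4\gamma\theta_0/K$. Since $\E[\zeta_u\mid s]=0$, Cauchy--Schwarz gives
\[
\E\Var(a\mid s)\ge b:=(4\gamma\theta_0/K^2)^2.
\]

Next apply Lemma~\ref{lem:slice} with the roles of $w$ and $u$ exchanged. It shows that the conditional density of $r$ given $s$ is at most $\frac12\E[|\zeta_u|\mid s]$. Let $(\tilde a,\tilde r)$ be a conditionally independent copy of $(a,r)$ given $s$. For $\ell>0$,
\[
\Gamma(s)=\tfrac12\E\big[|a-\tilde a|\,|r-\tilde r|\mid s\big]\ge\frac\ell2\,\E\big[(a-\tilde a)^2\I_{[|r-\tilde r|>\ell]}\mid s\big]\ge\ell\Var(a\mid s)-\frac{\ell^2}2\E[|\zeta_u|\mid s].
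\]
Taking $\ell=b/K$ gives $\E\Gamma\ge b^2/(2K)$. We also have $\E\Gamma^2\le K^2$.

For $\beta>0$, splitting at $|s|=\beta^{-1/3}$ gives $\Pr(m_0(s)\le\beta)\le3K^2\beta^{2/3}$. For a small constant $\beta$, this event therefore contributes at most $b^2/(4K)$ to $\E\Gamma$. Hence $D_a(w,u)\ge\beta b^2/(4K)$. Finally, $|D_\eta-D_a|\le L\Err^{1/4}$ by Lemmas~\ref{lem:deriv}(a) and~\ref{lem:mono}, and $\nabla V(w)^\top w^*=D_\eta(w,u)\sin\vartheta$.
\end{proof}

\subsection{Approximation of the Gradient}\label{sec:grad}

Put $g(w;v)=(\mathrm{Id}-vv^\top)\nabla V(w)$. The score densities of the two classes may be very irregular. The bias is nevertheless small, because the averaging over bins can be moved onto $m_0$ and $m_1$, which do not involve the labels.

\begin{lemma}\label{lem:est}
If $v^\top w=1$, $\|w\|\le2$ and $n\ge d$, then $\E\|\hat g_n(w;v)-g(w;v)\|^2\le Cd/n$.
\end{lemma}
\begin{proof}
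Fix a unit vector $u\perp v$. Let $\bar m_j$ equal the average of $m_j$ on each bin, and zero outside the bins. By the symmetry of $k$,
\[
\E[u^\top\hat g_n]=\E[(y-y')\,r\,k(s,s')]=\E\big[y\,(r\,\bar m_0(s)-\bar m_1(s))\big].
\]
Since $m[|r|]$ and $m_0$ are bounded, this differs from $D_\eta(w,u)$ by at most $C\sum_{j=0}^1\int|m_j-\bar m_j|$. By \eqref{eq:bins} and \eqref{eq:slice},
\[
\int|m_j-\bar m_j|\le\sum_I|I|\int_I|m_j'|+\int_{|s|>1/h}|m_j|\le h\,\E\big[(1+s^2)|r|^j|\zeta_v|\big]+h\,\E\big[|s||r|^j\big]\le Ch.
\]
This holds for every $u$, so the squared norm of the bias is at most $Ch^2\le Cd/n$.

The variable $u^\top\hat g_n$ is a two-sample U-statistic with kernel $W=(y-y')\,r\,k(s,s')$. By \eqref{eq:slice} and \eqref{eq:bins},
\[
|\E[W\mid x,y]|\le C|r|,\qquad|\E[W\mid x',y']|\le C,\qquad\E W^2\le C/h.
\]
Its variance is therefore at most $C/n+C/(n^2h)\le C/n$. Summing over an orthonormal basis of $v^\perp$ completes the proof.
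\end{proof}

\subsection{Proofs for Fast Convergence Rates}\label{sec:rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu$ and $\delta_0$ from Lemma~\ref{lem:local}. Put $\theta_0=\min\{\delta_0/12,\gamma/(5L)\}$, and take $c_1$ from Lemma~\ref{lem:global}. Let $c_0$ be small enough for both lemmas. Set
\[
\alpha_0=\min\Big\{\frac{c_1}{8L^2},\frac{\theta_0}{2L}\Big\},\qquad M=\Big\lceil\frac9{\alpha_0c_1}\Big\rceil,\qquad\alpha_1=\frac\mu{2L^2},\qquad\nu=\frac{\mu^2}{4L^2}.
\]
We may assume $n\ge d$, since otherwise the bound is trivial for large $C_0$.

\emph{Steps 1 and 2.} By Lemma~\ref{lem:est} and Chebyshev's inequality, the following event has probability at least $1-Cd/T$: the estimate in Step 1 has error at most $\gamma/2$, and all $M$ gradient estimates in Step 2 have error at most $c_1/2$. Its complement contributes at most $Cd/T$ to the expected loss, so we work on this event.

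After Step 1 we have $V(v)\ge-\gamma/2$, whereas $V(-w^*)\le-\gamma$. The angle between $v$ and $-w^*$ is thus at least $\gamma/(2L)>2\theta_0$. The set $\{\sin\vartheta<\theta_0\}$ consists of two caps around $\pm w^*$, each of angular radius at most $2\theta_0$. So $v$ starts outside the cap around $-w^*$.

In Step 2, $\hat g_n$ is orthogonal to $v$ and has norm at most $2L$. An update therefore moves $v$ by at most $2L\alpha_0\le\theta_0$, and the normalization changes $v+\alpha_0\hat g_n$ by at most $2L^2\alpha_0^2$. Outside the two caps, Lemma~\ref{lem:global} shows that an update increases $v^\top w^*$ by at least
\[
\alpha_0c_1/2-2L^2\alpha_0^2\ge\alpha_0c_1/4.
\]
Hence $v$ enters the cap around $w^*$ within $M$ updates. From then on it stays within distance $3\theta_0$ of $w^*$, because it moves closer whenever it is outside the cap. Step 2 thus ends with $\|v-w^*\|\le\delta_0/4$.

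\emph{Step 3.} The point $w^\circ=w^*/(v^\top w^*)$ lies in $\mathcal K$ and is a global maximizer of $V$. Every $w\in\mathcal K$ is within $\delta_0$ of $w^*$. Apply Lemma~\ref{lem:deriv}(b) on the segment from $w$ to $w^\circ$. By Lemma~\ref{lem:local} and $V(w^\circ)\ge V(w)$,
\[
g(w;v)^\top(w^\circ-w)\ge\tfrac\mu2\|w-w^\circ\|^2.
\]
We have $|H_\eta|\le L$ on the whole hyperplane $\{v^\top w=1\}$, and $g(w^\circ;v)=0$. Comparing $V(w^\circ)$ with $V(w+g(w;v)/L)$, and expanding around $w^\circ$, we get
\begin{equation}\label{eq:smooth}
\frac{\|g(w;v)\|^2}{2L}\le V(w^\circ)-V(w)\le\frac L2\|w-w^\circ\|^2.
\end{equation}
These inequalities give $\|w+\alpha_1g(w;v)-w^\circ\|^2\le(1-\nu)\|w-w^\circ\|^2$.

Let $E_j=\E\|w_j-w^\circ\|^2$, conditionally on Steps 1 and 2. The projection is nonexpansive, and $\|\xi+\xi'\|^2\le(1+\nu/2)\|\xi\|^2+(1+2/\nu)\|\xi'\|^2$ for all vectors $\xi,\xi'$. Lemma~\ref{lem:est} therefore gives
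\[
E_j\le(1-\nu/2)E_{j-1}+C(1-\nu/4)^j.
\]
By induction, $E_j\le(1+4C/\nu)(1-\nu/4)^j$. At least $T/2$ examples are available in Step 3, and the batch sizes grow geometrically. So the last completed index satisfies $(1-\nu/4)^j\le Cd/T$. The theorem follows from \eqref{eq:smooth} and $p(1-p)\ge2\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $f$ be the logistic function, let $w$ be a unit vector, and put $z=w^\top w^*$. By \eqref{eq:rank}, $V(w)=\E[f(s)(\Phi(\ell s)-\frac12)]$, where $s\sim N(0,1)$ and $\ell=z/\sqrt{2-z^2}\in[-1,1]$. The derivative in $\ell$ is
\[
\E[(f(s)-\tfrac12)s\varphi(\ell s)]\ge\E[(f(s)-\tfrac12)s\varphi(s)]>0,
\]
and $d\ell/dz\ge2^{-1/2}$. Hence $V(w^*)-V(w)\ge c\|w-w^*\|^2$. In particular, Assumption~\ref{ass:y} holds with an absolute $\gamma$. The other hypotheses are immediate.

The Kullback--Leibler divergence between the laws of one example under $w$ and $w'$ is at most $\|w-w'\|^2/8$. Let $\delta^2=c'd/T$ for a small constant $c'$. Lifting a maximal $\delta$-separated subset of a $(d-1)$-dimensional ball of radius $3\delta$ to the sphere gives $3^{d-1}$ unit vectors with mutual distances in $[\delta,12\delta]$. By Fano's inequality, for one of these vectors the normalized estimate is at distance at least $\delta/2$ with probability at least $1/4$.
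\end{proof}

\subsection{Proofs for the Computational Threshold}\label{sec:thr}

From now on $x\sim N(0,\mathrm{Id})$ and $s\sim N(0,1)$. We use the functions $\Psi_z$, the coefficients $b_k$ and the tensors $T_k$ of Lemma~\ref{lem:hermite}. For $B=(t_1,t_2)\cup(t_3,\infty)$, consider the odd function $J_B(\ell)=\E[\I_B(s)(\Phi(\ell s)-\frac12)]$. Direct integration gives
\begin{equation}\label{eq:J}
J_B'(\ell)=\frac{e^{-\omega t_1^2}-e^{-\omega t_2^2}+e^{-\omega t_3^2}}{4\pi\omega},\qquad\omega=\frac{1+\ell^2}2,\qquad Q(\I_B)=J_B'(1).
\end{equation}

\begin{lemma}\label{lem:lp}
There is $\kappa=\kappa(p)>0$ such that $A(f)-\kappa Q(f)\le A_c(p)$ for all $f:\R\to[0,1]$ with mean $p$. The maximum in \eqref{eq:Ac} is attained by the indicator of a set $B=(t_1,t_2)\cup(t_3,\infty)$ with finite endpoints, $Q(\I_B)=0$ and $|t_2|<\min\{|t_1|,|t_3|\}$. Moreover, \eqref{eq:half} holds, $\frac12<A_c(p)<1$, and $A_c(p)\to1$ as $p\to0$.
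\end{lemma}
\begin{proof}
First let $p=\frac12$, $t=\sqrt{\ln2}$ and $B_0=(-t,0)\cup(t,\infty)$. Then $Q(\I_{B_0})=0$ by \eqref{eq:J}. The ratio
\[
\frac{\Phi(s)-\frac12}{s\varphi(s)}=\sum_{j\ge0}\frac{s^{2j}}{(2j+1)!!}
\]
increases with $|s|$. If $\kappa_0$ is its value at $t$, then $B_0=\{\Phi(s)-\frac12>\kappa_0s\varphi(s)\}$. So $\I_{B_0}$ maximizes $A-4\kappa_0Q$ and solves \eqref{eq:Ac}. The misordered pairs are those with the positive example in $(-t,0)$ and the negative example in $(0,t)$. This gives \eqref{eq:half}. For general $p$, the function $p+\min\{p,1-p\}(2\I_{B_0}-1)$ is feasible, so $A_c(p)>\frac12$.

The attainable pairs $(A,Q)$ form a compact convex set, and a lower half-line has $Q<0$. Hence there are a maximizer $f^*$ and a multiplier $\kappa\ge0$ such that $f^*$ maximizes $A-\kappa Q$ and $\kappa Q(f^*)=0$. By the Neyman--Pearson lemma, $f^*$ is the indicator of a superlevel set $B$ of $\Phi(s)-\kappa's\varphi(s)$, where $\kappa'=p(1-p)\kappa$. An upper half-line has $Q>0$, so $B$ is not one. It follows that $A_c(p)<1$, that $\kappa>0$, and that $Q(\I_B)=0$.

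The derivative of $\Phi(s)-\kappa's\varphi(s)$ is $\varphi(s)(1-\kappa'+\kappa's^2)$. Thus $B=(t_1,t_2)\cup(t_3,\infty)$ with $-\infty\le t_1<t_2<t_3\le\infty$, and $e^{-t_1^2}+e^{-t_3^2}=e^{-t_2^2}$ by \eqref{eq:J}. If $t_1$ or $t_3$ were infinite, this equation would make $B$ symmetric, and then $A(\I_B)=\frac12$. So both are finite, and $|t_2|<\min\{|t_1|,|t_3|\}$.

For the limit, fix $\delta\in(0,1)$. Let $f$ be one on an upper half-line of probability $(1-\delta)p$, constant on $[-2,-1]$ with mass $\delta p$, and zero elsewhere. Then $A(f)\ge1-\delta$. Since $s\varphi(s)\to0$ as $s\to\infty$, we have $Q(f)<0$ for small $p$.
\end{proof}

Above the threshold, we search over a subspace of bounded dimension obtained from Hermite coefficients, as \citet{DKKTZ21} do for halfspaces. The new point is that the remaining coordinates of $w^*$ solve a contractive fixed-point equation. For this reason the degree and the dimension do not grow as $\eps\to0$.

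\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
For $\|w\|^2<2$, put
\[
P(w)=\E\Big[y\,\Phi\Big(\frac{w^\top x}{\sqrt{2-\|w\|^2}}\Big)\Big]=\sum_{k\ge0}b_k2^{-k/2}\langle T_k,w^{\otimes k}\rangle.
\]
On the unit sphere $P=V+p/2$, so $\nabla P(w^*)=\Lambda^*w^*$ for some $\Lambda^*$. Differentiating in the radial direction gives $\Lambda^*=2Q(f)$, where $f(s)=\Pr(y=1\mid x^\top w^*=s)$. Since $A(f)\ge A_0$, Lemma~\ref{lem:lp} gives
\[
1\ge\Lambda^*\ge\Lambda_0:=2(A_0-A_c(p))/\kappa>0.
\]

Let $\delta$ be a small absolute multiple of $\Lambda_0$, and let the integer $m$ be a large multiple of $\log(1/\delta)$. Estimate $T_1,\dots,T_m$ to Frobenius error $\delta$, and view the $k$-th estimate as a $d\times d^{k-1}$ matrix. Let $U$ be the span of all their left singular vectors with singular value above $\delta$. Then $\dim U\le4m/\delta^2$, which does not depend on $d$ or $\eps$.

Let $\Pi$ be the projection onto $U^\perp$. The matrix $\Pi T_k$ has operator norm at most $2\delta$ for $1\le k\le m$, and at most $1$ for every $k\ge1$. On the ball $\|w\|\le5/4$, the vector $\Pi\nabla P(w)$ and its Jacobian therefore have norm
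\[
O\Big(\delta+\sum_{k>m}k^2(0.9)^k\Big)\le\Lambda_0/2.
\]
For $z\in U$ with $\|z\|\le1$ and for $\Lambda\in[\Lambda_0,1]$, consider the map
\[
\xi\mapsto\Lambda^{-1}\Pi\nabla P(z+\xi),\qquad\xi\in U^\perp,\quad\|\xi\|\le3/4.
\]
Its values have norm at most $\frac12$, and it is $\frac12$-Lipschitz as a function of $z+\xi$. When $(z,\Lambda)=(z^*,\Lambda^*)$ with $z^*=w^*-\Pi w^*$, the vector $\xi^*=\Pi w^*$ has norm at most $\frac12$ and is a fixed point.

Put $\eps'=p(1-p)\eps/48$. Take a grid of pairs $(z,\Lambda)$ fine enough that one of them satisfies $\|z-z^*\|\le\eps'$ and $|\Lambda^*/\Lambda-1|\le\eps'$. Its size is polynomial in $1/\eps$. For each pair, iterate the map $\lceil\log_2(1/\eps')\rceil$ times from $\xi_0=0$, estimating $\nabla P$ to error $\Lambda_0\eps'$. The iterates have norm at most $3/4$. For the good pair,
\[
\|\xi_{j+1}-\xi^*\|\le\tfrac12\|\xi_j-\xi^*\|+2\eps'.
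\]
Its final vector $z+\xi$ is thus within $6\eps'$ of $w^*$, and within $12\eps'$ after normalization. The function $V$ is $1$-Lipschitz on the sphere. Estimate $V$ to error $p(1-p)\eps/4$ at each nonzero candidate after normalizing it, and return the best one. Its AUC is at least $\AUC^*-\eps$.

The algorithm estimates polynomially many expectations, each to inverse polynomial accuracy, of functions with polynomially bounded second moments. Fresh sample means and Chebyshev's inequality achieve this with polynomially many examples. Truncating each function at a polynomial level turns these estimates into statistical queries.
\end{proof}

Below the threshold, the maximizers can fill a sphere of dimension $d-2$. A small perturbation then decides between them, and we make that perturbation invisible to moments of low degree. The duality step follows \citet{DKPZ21}. The counting step is the usual one for SQ lower bounds \citep{FGRVX17,DKS17}.

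\begin{lemma}\label{lem:plant}
Fix $\beta\in(0,1]$, $\delta\in(0,\frac12)$ and $f_0:\R\to[\delta,1-\delta]$. Suppose that $g_0(z)=\E[f_0(s)\Psi_{\beta z}(s)]$ attains its maximum over $[-1,1]$ at an interior point $z_0$. Consider the label distributions
\[
\eta(x)=f_0(x_1)+\delta\chi(u^\top x),\qquad\|u\|=1,\quad u\perp e_1,\quad|\chi|\le1,\quad\E\chi(s)=0,
\]
and the objective $G(w)=\E[y\Psi_\beta(w^\top x)]$ on the unit sphere. The lower bound of Theorem~\ref{thm:threshold}(b) holds for maximizing $G$ to within $\eps$, on instances of this form with $\max G\ge g_0(z_0)$.
\end{lemma}
\begin{proof}
Put $z_1=\sqrt{1-z_0^2}>0$ and $f=\Psi_{\beta z_1}$. Let $k$ be odd, and let $R$ be a polynomial of degree less than $k$ with $\|f-R\|_1\le1$. Here norms are taken under $N(0,1)$. Then $\|R\|_1\le2$, so $\|f-R\|_2\le3^{k+1}$ by Lemma~\ref{lem:hermite}(c). By H\"older's inequality,
\[
|b_k|(\beta z_1)^k=|\E[(f-R)h_k]|\le\|h_k\|_4\|f-R\|_{4/3}\le3^{k/2}\|f-R\|_1^{1/2}\|f-R\|_2^{1/2}.
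\]
The $L^1$ distance from $f$ to the polynomials of degree less than $k$ is therefore at least $e^{-C_1k}$, where $C_1\ge1$ depends only on $\beta z_1$. By the Hahn--Banach theorem there is $\chi$, with $|\chi|\le1$, that is orthogonal to these polynomials and has $\E[\chi f]\ge e^{-C_1k}$. Let $k$ be the largest odd integer with $\delta e^{-C_1k}\ge2\eps$. Then $k=\Theta(\log(1/\eps))$ and $k\le d^{1/4}$.

By Lemma~\ref{lem:hermite},
\[
G(w)=g_0(w_1)+\delta\,\E[\chi(s)\Psi_{\beta w^\top u}(s)]\le g_0(z_0)+\delta|w^\top u|^k,
\]
while $G(z_0e_1+z_1u)\ge g_0(z_0)+\delta e^{-C_1k}$. So every $\eps$-optimal $w$ has $|w^\top u|\ge c_2:=e^{-C_1}/2$.

A random choice gives a set $\mathcal U$ of $\exp(\Omega(\sqrt d))$ unit vectors in $e_1^\perp$ whose pairwise inner products are at most $d^{-1/4}$ in absolute value. The functions $\chi_u(x)=\chi(u^\top x)$, $u\in\mathcal U$, then have pairwise inner products at most $d^{-k/4}$ in absolute value. For small $c$, the tolerance satisfies $\tau\ge d^{-k/10}$. Hence $\tau^2\ge2d^{-k/4}$ for large $d$.

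Fix the randomness of an algorithm that makes $N$ queries, and answer each query by its expectation under $\eta(x)=f_0(x_1)$. Under the instance $u$, the expectation of a query $\psi$ differs from this answer by $\delta\,\E[(\psi(x,1)-\psi(x,0))\chi_u(x)]$. By Lemma~\ref{lem:count}, each answer is valid for all but $2/\tau^2\le2d^{k/5}$ of the instances. By the same lemma, the output has $|w^\top u|\ge c_2$ for at most $2/c_2^2$ vectors $u\in\mathcal U$. Success probability $2/3$ on every instance therefore requires
\[
2Nd^{k/5}+2/c_2^2\ge\tfrac23|\mathcal U|.
\]
Since $k\le d^{1/4}$, this gives $N\ge\exp(c\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Take $\beta=2^{-1/2}$. Then $G=V+p/2$, and $\Psi_{\beta z}(s)=\Phi(\ell s)$ with $\ell=z/\sqrt{2-z^2}\in[-1,1]$. Let $B$ be the set from Lemma~\ref{lem:lp}, and let $B'=\varrho B$ for some $\varrho$ slightly above $1$. The function
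\[
\omega\mapsto e^{-\omega(t_1^2-t_2^2)}+e^{-\omega(t_3^2-t_2^2)}-1
\]
is strictly decreasing and vanishes at $\omega=1$. By \eqref{eq:J}, $J_{B'}$ therefore increases for $|\ell|<\ell_0$ and decreases for $|\ell|>\ell_0$, where $\ell_0=\sqrt{2/\varrho^2-1}<1$. For $\varrho$ near $1$ we have $J_{B'}(-1)=-J_{B'}(1)<0$. So the maximum of $J_{B'}$ on $[-1,1]$ is at the interior point $\ell_0$.

Let $f_0=p+\sigma(\I_{B'}-\Pr(s\in B'))$, where $\sigma<1$ is chosen with $\sigma(A_c(p)-\frac12)>A_0-\frac12$. Then $f_0$ has mean $p$, and $g_0(z)=p/2+\sigma J_{B'}(\ell)$. For $\varrho$ close enough to $1$, the values of $f_0$ lie in $[\delta,1-\delta]$ for some $\delta>0$, and $A(f_0)>A_0$. Lemma~\ref{lem:plant} now gives hard instances with $\Pr(y=1)=p$ and $\AUC^*\ge A_0$. This proves the claim, because a vector that is $\eps$-optimal for the AUC is $\eps$-optimal for $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
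Take $\beta=1$. For $p=\frac12$ the accuracy of $w$ is $2G(w)$, and now $\ell=z/\sqrt{1-z^2}$ ranges over $[-\infty,\infty]$. Let $B=(-t,0)\cup(t,\infty)$ and $f_0=\delta+(1-2\delta)\I_B$, with $t,\delta>0$ small. By \eqref{eq:J}, $J_B'(\ell)$ has the sign of $2e^{-(1+\ell^2)t^2/2}-1$. Also $J_B(-\infty)<0$. So $J_B$ is maximized at a finite $\ell$, which corresponds to an interior $z_0$, and Lemma~\ref{lem:plant} applies. Its instances have $p=\frac12$ and $\Pr(y\ne\I_{[x_1>0]})\le t+2\delta\le\delta_1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For smooth features, the AUC of linear scorers can be maximized exactly in one pass, at the optimal rate, even when a constant fraction of the labels is adversarial. For Gaussian features, the boundary of tractability is the explicit value $A_c(p)$. Its limit as $p\to0$ shows that class imbalance has a computational cost.

Several questions remain. We have not optimized the constants in Theorem~\ref{thm:main}, and we do not know whether an algorithm with linear cost works all the way down to $A_c(p)$. The case $A_0=A_c(p)$ is open. Our hardness results concern SQ algorithms that return a linear scorer, and they do not rule out matching $\AUC^*$ with a nonlinear one. Finally, the rank identity \eqref{eq:rank} holds for every scorer with a continuous distribution, so it is natural to ask which nonlinear models admit an analogue of Lemma~\ref{lem:deriv}.

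\appendix
\section{Lemmas}

The first lemma collects standard facts of Gaussian analysis; see \citet[Chapters 5, 9 and 11]{OD14}.

\begin{lemma}\label{lem:hermite}
Let $h_k$ be the orthonormal Hermite polynomials, and let $x\sim N(0,\mathrm{Id})$.
\begin{enumerate}
\item[(a)] For unit vectors $u,w$, we have $\E[h_j(u^\top x)h_k(w^\top x)]=\I_{[j=k]}(u^\top w)^k$. There are symmetric tensors $T_k$ with $\langle T_k,w^{\otimes k}\rangle=\E[y\,h_k(w^\top x)]$ for unit $w$, and $\sum_k\|T_k\|_F^2\le1$. Each entry of $T_k$ is the expectation of $y$ times an explicit polynomial in $x$ with second moment at most one.
\item[(b)] Let $\I_{[s>0]}=\sum_kb_kh_k(s)$, and put $\Psi_z=\sum_kb_kz^kh_k$ for $|z|\le1$. Then $\Psi_z(s)=\Phi(zs/\sqrt{1-z^2})$ for $|z|<1$, and $\sum_kb_k^2z^k=\frac14+\frac1{2\pi}\arcsin z$. In particular, $b_k^2\ge1/(2\pi k^2)$ for odd $k$.
\item[(c)] A polynomial $R$ of degree at most $k$ satisfies $\|R\|_4\le3^{k/2}\|R\|_2$, and hence $\|R\|_2\le3^k\|R\|_1$.
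\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:count}
Let $f,f_1,\dots,f_m$ lie in the unit ball of a Hilbert space. If $|\langle f,f_i\rangle|\ge\tau>0$ for all $i$, and $|\langle f_i,f_j\rangle|\le\tau^2/2$ for $i\ne j$, then $m\le2/\tau^2$.
\end{lemma}
\begin{proof}
For suitable signs, $m^2\tau^2\le\|\sum_i\pm f_i\|^2\le m+m^2\tau^2/2$.
\end{proof}

\end{document}
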